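# Sharp Orders of Calmness for Linear Bilevel and Pricing Problems with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded optimistic linear bilevel and pricing problems without coupling constraints are known to have calm solution-set mappings under right-hand side perturbations, provided that the upper level of a pricing problem is not tightened. We determine what remains of this linear error rate if the constants must be polynomial in the size of the instance. The right-hand side is drawn uniformly from a box that lies well inside the region of feasibility, and an adversary then perturbs it by at most $r$. Optimal prices move by $O(r^{1/4})$ in expectation, regardless of the conditioning of the constraints, and by $O(r^{1/2})$ if the follower's matrix is well conditioned. We construct examples showing that both exponents are optimal. No positive exponent is possible for the follower's decision in well-conditioned pricing problems, or for the leader's decision in totally unimodular linear bilevel problems.

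*2020 Mathematics Subject Classification.* 90C31, 90C26.

*Key words and phrases.* Bilevel optimization, Pricing problems, Hölder calmness, Smoothed analysis, Lower bounds.

## 1. Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal reaction of a follower. The data of such a model are rarely exact, and solvers enforce its constraints only up to a tolerance. It is therefore important to know how far the solutions move when the right-hand sides change slightly.

We study this question for optimistic linear bilevel problems without coupling constraints,

$$\min_{x,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax\ge a,\quad y\in\arg\min_{y'}\{e^\top y' : Cx+Dy'\ge b\},\tag{1}$$

and for optimistic pricing problems with $y=(y_1,y_2)$,

$$\max_{x,y}\ x^\top y_1\quad\text{s.t.}\quad Ax\ge a,\quad y\in\arg\min_{y'}\{(c+x)^\top y_1'+d^\top y_2' : Dy'\ge b\}.\tag{2}$$

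Let $\mathcal S(\varepsilon)$ be the solution set after $(a,b)$ is replaced by $(a,b)-\varepsilon$. For bounded problems, Lefebvre et al. (2026, Theorems 3 and 10) prove that $\mathcal S$ is calm at $0$, where in (2) the upper level must not be tightened. This means that there are $\kappa,\eta>0$ such that $\mathcal S(\varepsilon)$ lies within distance $\kappa\|\varepsilon\|$ of $\mathcal S(0)$ whenever $\|\varepsilon\|\le\eta$. Their proofs pass to subsequences and give no estimate for $\eta$. For a solver with a fixed tolerance, however, the size of both constants matters.

No estimate can hold uniformly in $(a,b)$, since two distant points may be almost tied. One may still hope for good constants at *typical* right-hand sides. Following the smoothed analysis of Spielman and Teng (2004), we draw all entries of $(a,b)$ at random from a box. We then let an adversary choose $\varepsilon$ with $\|\varepsilon\|\le r$. A quantity has *order* $\alpha$ if its expected error is at most $r^\alpha$ times a polynomial in the size of the instance. Here, the size bounds the dimensions, the data, and the feasible points, and the problem must stay feasible on a box three times as large.

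Our main contribution is the exact order of the optimal prices in (2). It is $1/4$ in general and $1/2$ if the follower's matrix is well conditioned. Thus, the linear rate cannot be made quantitative with polynomial constants, whereas a fourth-root rate holds without any condition number. The upper bounds also cover upper-level tightenings, under which calmness can fail at particular right-hand sides. The matching examples perturb a single lower-level constraint by an exponentially small amount.

Our second contribution is that Problem (1) admits no positive order, even if its constraint matrix is totally unimodular. In this sense, the leader's decision is more stable in the bilinear model than in the linear one. Table 1 collects the results.

TABLE 1. Largest valid orders. The first row follows from Cook et al. (1986). The first entry of the second row follows from the estimates in Sugishita and Carvalho (2026, Section 3).

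| Problem class | Optimal value | $x$ | $(x,y)$ | Reference |
|---|---|---|---|---|
| Single-level linear, totally unimodular | $1$ | $1$ | – | known |
| Linear bilevel, totally unimodular | $1$ | $0$ | $0$ | Theorem 1 |
| Pricing, well conditioned | $1$ | $1/2$ | $0$ | Theorems 2 and 4 |
| Pricing, general | $1/2$ | $1/4$ | $0$ | Theorems 2, 3, and 4 |

Several earlier results are close to ours. Beck et al. (2023) bound the distance of nearly feasible points of (1) to feasible ones, and Sugishita and Carvalho (2026) prove that the feasible set and the optimal value of (1) are Lipschitz continuous. These estimates do not bound the movement of optimal solutions. Hart and Nisan (2025) prove a sharp square-root bound for the optimal revenue of a seller when the buyer's valuations change. They use a discounting argument that is attributed to Nisan in Balcan et al. (2008), and we adapt it in Lemma 3. It is also known that a random linear term stabilizes optimizers; see Beier and Vöcking (2006) and Friedlander (2026) for binary problems, and Agarwal et al. (2019) and Suggala and Netrapalli (2020) for continuous ones.

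Our upper bound combines these two ideas, each of which costs a square root. The main work lies in showing that both losses occur in one instance and survive independent noise in every right-hand side. We are not aware of an earlier lower bound of this kind.

Section 2 fixes the model and provides two auxiliary results. Section 3 treats linear bilevel problems. The upper and lower bounds for pricing problems follow in Sections 4 and 5, and Section 6 lists open questions.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $[n]:=\{1,\dots,n\}$. An *instance* consists of the matrices and cost vectors of (1) or (2) and a nominal right-hand side $(\bar a,\bar b)$. Let $Q_s$ be the closed ball of radius $s$ around $(\bar a,\bar b)$. The shared-constraint set consists of all $(x,y)$ that satisfy the linear constraints of both levels.

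**Standing Assumption.** *Every instance has a size $M\ge2$ that bounds the numbers of variables and constraints and the absolute values of all data. For all right-hand sides in $Q_3$, the shared-constraint set is non-empty and its points have norm at most $M$. The actual right-hand side $(a,b)$ is uniformly distributed on $Q_1$.*

A noise level $\sigma<1$ is covered by rescaling, which replaces $M$ by $M/\sigma$.

Let $v(\varepsilon)$ be the optimal value of the perturbed problem, and let $\mathcal S_x(\varepsilon)$ be the projection of $\mathcal S(\varepsilon)$ onto the $x$-space. For $r\in(0,1]$, we set

$$\begin{aligned}
\operatorname{err}_v(r)&:=\sup\{|v(\varepsilon)-v(0)| : \|\varepsilon\|\le r\},\\
\operatorname{err}_x(r)&:=\sup\{\operatorname{dist}(x,\mathcal S_x(0)) : x\in\mathcal S_x(\varepsilon),\ \|\varepsilon\|\le r\},
\end{aligned}$$

and we define $\operatorname{err}_{xy}(r)$ in the same way with $\mathcal S$ in place of $\mathcal S_x$. These functions of $(a,b)$ are semialgebraic and hence measurable.

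**Definition 1.** *An error has order $\alpha$ on a class of instances if there is a polynomial $P$ such that $\mathbb E[\operatorname{err}(r)]\le P(M)\,r^\alpha$ holds for all instances in the class and all $r\in(0,1]$.*

To exclude all orders above $\alpha$, it suffices to find instances of size polynomial in $n$ with $\mathbb E[\operatorname{err}(r)]\ge r^\alpha/\operatorname{poly}(n)$ for some $r\le 2^{4-n}$.

The *condition number* of a pricing problem is $H:=\max_I\|D_I^{-1}\|$, where $I$ ranges over all row sets for which $D_I$ is square and nonsingular. We call the problem *well conditioned* if $H\le M$.

Our first lemma shows that it is enough to produce large errors with inverse-polynomial probability.

**Lemma 1.** *Suppose that some lower bounds on the errors of an instance hold simultaneously with probability at least $p$. Then they hold with probability at least $1-2^{-n}$ for the instance that consists of $\lceil n/p\rceil$ copies with disjoint variables and summed objectives. Forming copies preserves total unimodularity and $H$.*

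*Proof.* The solution set is the product of the solution sets of the copies, and the optimal values add up. Hence, each error is at least that of any single copy. The copies are independent, and $(1-p)^{n/p}\le 2^{-n}$. The last claim holds because the matrices are block diagonal. □

Next, we show that random subset sums are exponentially close to each other without being much closer than their average spacing. Estimates of this type are classic; see Karmarkar et al. (1986). We set

$$r_n:=\frac{2^{-n}}{128n^2},\qquad \delta_n:=\frac{r_n}{64n^2}.$$

**Lemma 2.** *Let $n\ge4$ be even and $Z>0$. Let $\theta$, $l_j+Z$, and $u_j-Z$, $j\in[n]$, be independent, each being a sum of one, two, or three independent uniform variables on $[-1,1]$. For $\xi\in\{0,1\}^n$, put $t(\xi):=\sum_j(\xi_ju_j+(1-\xi_j)l_j)$. With probability at least $2^{-22}n^{-8}$, there are $\xi^0,\xi^1$ such that, for $i\in\{0,1\}$,*

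$$\xi^i_n=i,\qquad |t(\xi^i)-\theta|\le r_n,\qquad |t(\xi^i)-t(\xi)|\ge\delta_n\quad\text{for all }\xi\ne\xi^i.$$

*Proof.* Write $r=r_n$ and $T_\xi=t(\xi)-\theta$. Each of the $2n+1$ centered variables has an even log-concave density that is bounded by $1/2$ and supported in $[-3,3]$.

No three vertices of a cube are collinear. For $k\le3$ distinct vectors $\xi$, the vectors $(\xi,\mathbf 1-\xi)$ are therefore linearly independent and have a nonzero integer $k\times k$ minor. Conditioning on all variables outside this minor shows that the corresponding $T_\xi$ have a joint density bounded by $2^{-k}$.

Fix $\xi^0,\xi^1$ with $n/2$ ones each and $\xi^i_n=i$. Then $(T_{\xi^0},T_{\xi^1})$ is a linear function of the centered variables, with values in $[-3n-3,3n+3]^2$. This square is covered by at most $(4n/r)^2$ translates of $[-r,r]^2$. By Anderson (1955), an even log-concave density gives a symmetric convex set at least the mass of any of its translates. Thus,

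$$\mathbb P\big(|T_{\xi^0}|\le r,\ |T_{\xi^1}|\le r\big)\ge \frac{r^2}{16n^2}.$$

From this event, we remove the outcomes with $|T_{\xi^0}-T_{\xi^1}|<\delta_n$, whose probability is at most $r\delta_n=r^2/(64n^2)$. We also remove those with $|T_\xi|\le2r$ for a third vector $\xi$, whose probability is at most $2^n\cdot2r^3=r^2/(64n^2)$.

The remaining event has probability at least $r^2/(32n^2)$ and implies the claim. These events are disjoint for different pairs, and there are $\frac14\binom{n}{n/2}^2\ge4^n/(8n^2)$ pairs. Summing over the pairs gives the bound. □

## 3. Linear Bilevel Problems without Coupling Constraints

A follower who computes a minimum can force a leader's variable to one of its bounds; see Audet et al. (1997). The following example does so with a totally unimodular matrix, and in such a way that noise in the right-hand sides favors neither bound.

**Example 1.** *Let $n\ge4$ be even. The leader controls $x_0$ and $x_j,x_j'$ for $j\in[n]$ and solves*

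$$\min\ 2x_0-\sum_{j=1}^nx_j+2\sum_{j=1}^n(y_j-y_j')\quad\text{s.t.}\quad x_0-\sum_{j=1}^nx_j\ge a_1,\quad x_0\ge a_2,\quad -x_0\ge a_3.$$

*The follower minimizes $\sum_j(y_j'-y_j)$ subject to*

$$\begin{aligned}
x_j-y_j&\ge b_{j1},& x_j'-y_j&\ge b_{j2},& y_j&\ge b_{j3},\\
y_j'-x_j&\ge b_{j4},& y_j'-x_j'&\ge b_{j5},& -y_j'&\ge b_{j6}
\end{aligned}$$

*for all $j\in[n]$. The nominal values are $\bar a_3=-20n$ and $\bar b_{j3}=\bar b_{j6}=-10$, and all others are zero. The standing assumption holds with $M=25n$.*

**Theorem 1.** *For every even $n\ge4$, there is an instance of (1) of size polynomial in $n$, with a totally unimodular matrix $\begin{pmatrix}A&0\\C&D\end{pmatrix}$ and costs in $\{0,\pm1,\pm2\}$, such that $\operatorname{err}_x(2^{-n})\ge1$ holds with probability at least $1-2^{-n}$.*

*Proof.* We first check total unimodularity in Example 1. Group the variables into the blocks $\{x_0\}$ and $\{x_j,x_j',y_j,y_j'\}$. Every row except the first one is supported in one block and has at most one entry $+1$ and one entry $-1$. Matrices with such rows are totally unimodular. The first row has one nonzero entry per block.

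For a square submatrix that involves the first row, expand the determinant linearly into one term per block. Each term lies in $\{0,\pm1\}$, and it vanishes unless all blocks of its matrix are square. This can happen for at most one term.

Next, put $l_j=b_{j1}+b_{j3}$, $l_j'=b_{j2}+b_{j3}$, $u_j=-b_{j4}-b_{j6}$, and $u_j'=-b_{j5}-b_{j6}$. The follower's problem is feasible if and only if $x_j\in[l_j,u_j]$ and $x_j'\in[l_j',u_j']$ for all $j$. Its unique solution satisfies $y_j-y_j'=b_{j3}+b_{j6}+\pi_j$ with

$$\pi_j:=\min\{x_j-l_j,\,x_j'-l_j'\}+\min\{u_j-x_j,\,u_j'-x_j'\}.$$

Since $u_j'-l_j'\ge16\ge(u_j-l_j)/2$, we have $\pi_j\ge\operatorname{dist}(x_j,\{l_j,u_j\})$. Moreover, $\pi_j=0$ if $(x_j,x_j')$ equals $(l_j,u_j')$ or $(u_j,l_j')$. After optimizing over $x_0$ and dropping constants, the leader minimizes

$$\Big|\sum_{j=1}^nx_j-\theta\Big|+2\sum_{j=1}^n\pi_j,\qquad\theta:=a_2-a_1.$$

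Rounding each $x_j$ to its nearest bound improves every point with $\sum_j\pi_j>0$. Hence, the solutions correspond to the subset sums $t(\xi)$ that are nearest to $\theta$. Almost surely, exactly one $\xi$ is optimal.

On the event of Lemma 2, changing $a_1$ by at most $r_n\le2^{-n}$ makes either of $\xi^0$ and $\xi^1$ optimal. One of the two choices moves $x_n$ by $u_n-l_n\ge16$. Lemma 1 completes the proof. □

## 4. Upper Bounds for Pricing Problems

Pricing problems behave differently because randomness in $b$ contains a random shift of the demand, which adds a linear term to the revenue. Let $X(a):=\{x:Ax\ge a\}$, and let $\varphi(x,b)$ be the follower's optimal value. Let $R(x,b)$ be the largest revenue $x^\top y_1$ among the follower's optimal solutions, and put $V(a,b):=\max_{x\in X(a)}R(x,b)$. For $r\in(0,1]$, we define

$$\omega:=\min\{9M^3\sqrt r,\ M^2Hr\}.$$

We first transfer prices between nearby problems.

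**Lemma 3.** *Let $(a,b),(a',b')\in Q_2$ satisfy $\|b-b'\|\le r$ and $a'\le a-(\omega-r)\mathbf 1$. For every $x\in X(a)$, there is an $x'\in X(a')$ with $\|x'-x\|\le\omega$ and $R(x',b')\ge R(x,b)-\omega$.*

*Proof.* Suppose that $\omega=M^2Hr$. From $1\le\|D_I\|\|D_I^{-1}\|\le M^2H$, we get $\omega\ge r$ and thus $X(a)\subseteq X(a')$. By Proposition 1 in the appendix, we can take $x'=x$.

Now suppose that $\omega=9M^3\tau$ with $\tau:=\sqrt r$, and put $x':=(1-\tau)x$. Then $\|x'-x\|\le\omega$ and $Ax'\ge a-\tau M^3\mathbf 1\ge a'$. The functions $\varphi(x,\cdot)$ and $\varphi(x',\cdot)$ are convex and bounded by $2M^3$ in absolute value within distance $3$ of $\bar b$. Hence, they are $4M^3$-Lipschitz within distance $2$ of $\bar b$.

Let $y$ attain $R(x,b)$ and let $y'$ attain $R(x',b')$. Testing each of them at the other price vector gives

$$\varphi(x,b')\le\varphi(x',b')+\tau x^\top y_1',\qquad\varphi(x',b)\le\varphi(x,b)-\tau x^\top y_1.$$

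Adding these inequalities yields $\tau x^\top(y_1-y_1')\le8M^3r$. Since $|x^\top y_1'|\le M^3$, we conclude that

$$R(x',b')=(1-\tau)x^\top y_1'\ge R(x,b)-9M^3\tau.\qquad\square$$

**Theorem 2.** *Under the standing assumption, every pricing problem satisfies*

$$\mathbb E[\operatorname{err}_v(r)]\le27M^7\min\{r^{1/2},Hr\},\qquad\mathbb E[\operatorname{err}_x(r)]\le27M^7\min\{r^{1/4},(Hr)^{1/2}\}$$

*for all $r\in(0,1]$. Moreover, $\mathcal S_x(0)$ is almost surely a singleton.*

*Proof.* We prove the stronger bounds $3M^4\omega$ and $5M^5\sqrt\omega$. They are trivial for $\omega>1$, so let $\omega\le1$. If $U$ is uniform on a cube with side length $2$ and $t$ is a fixed vector, comparing the two shifted cubes gives

$$|\mathbb Ef(U+t)-\mathbb Ef(U)|\le\|t\|_1\sup|f|.\tag{3}$$

Put $V^\pm(b):=V(a\mp\omega\mathbf 1,b)$. For $\|\varepsilon\|\le r$, two applications of Lemma 3 show

$$V^-(b)-\omega\le v(\varepsilon)\le V^+(b)+\omega.\tag{4}$$

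We also have $V^-(b)\le v(0)\le V^+(b)$. Since $|V|\le M^3$ on $Q_2$, Inequality (3) gives $\mathbb E[V^+(b)-V^-(b)]\le2M^4\omega$. This proves the first bound.

For the second one, let $D^i$ be the column of $D$ that belongs to the $i$th entry of $y_1$, and let $s:=\sqrt\omega$. Adding $\pm sD^i$ to $b$ translates the follower's feasible set, so

$$R(x,b\pm sD^i)=R(x,b)\pm sx_i.$$

In particular, $f(b):=V^+(b+sD^i)-V^+(b)$ satisfies $|f|\le Ms$ for all $b$ for which the follower's problem is feasible.

Let $x\in\mathcal S_x(\varepsilon)$ with $\|\varepsilon\|\le r$. By Lemma 3 and (4), there is an $x'\in X(a-\omega\mathbf 1)$ with $\|x'-x\|\le\omega$ and $R(x',b)\ge V^-(b)-2\omega$. Therefore,

$$V^+(b\pm sD^i)\ge V^-(b)-3\omega\pm sx_i.$$

Let $W_i$ be the width of $\bigcup_{\|\varepsilon\|\le r}\mathcal S_x(\varepsilon)$ in coordinate $i$. Using the last inequality with opposite signs for two points of this set, we obtain

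$$sW_i\le f(b)-f(b-sD^i)+2\big(V^+(b)-V^-(b)\big)+6\omega.$$

By (3) and $\|D^i\|_1\le M^2$, the right-hand side has expectation at most $M^3s^2+4M^4\omega+6\omega\le5M^4\omega$. Thus, $\mathbb E\sum_iW_i\le5M^5\sqrt\omega$. The sum $\sum_iW_i$ bounds both $\operatorname{err}_x(r)$ and the diameter of $\mathcal S_x(0)$. Letting $r\to0$ proves the last claim. □

**Remark 1.** *Apply Markov's inequality at $r=2^{-j}$ with failure probability $p/(j+2)^2$ for $j\ge0$. With probability at least $1-p$, we then have $\operatorname{err}_x(r)\le54M^7p^{-1}r^{1/4}\log_2^2(4/r)$ for all $r\in(0,1]$ simultaneously.*

## 5. Lower Bounds for Pricing Problems

We now show that the exponents for the prices in Theorem 2 are optimal, as is the exponent $1/2$ for the value. One construction with two choices of parameters gives all three results.

### 5.1. A Follower Who Buys Bundles

A *bundle* $i$ is given by a linear form $G_i(x)$, a valuation $\gamma_i$, a weight $w_i$, and an interval $[l_i,u_i]$. Let $G$ be the matrix with rows $G_i$. With $y_2=z$, the follower solves

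$$\begin{aligned}
\min_{y_1,z}\quad&(x+9\cdot\mathbf 1)^\top(y_1-G^\top z)+(Gx-\gamma+w)^\top z\\
\text{s.t.}\quad&h\le y_1-G^\top z\le h',\qquad l\le z\le u,\qquad w^\top z\ge\theta.
\end{aligned}\tag{5}$$

The objective has the form required in (2), with $c=9\cdot\mathbf 1$ and $d=w-\gamma-9G\mathbf 1$. The random right-hand side $b$ consists of $h,-h',l,-u$, and $\theta$, where $\bar h'=\bar h+6\cdot\mathbf 1$. The nominal upper-level constraints restrict every price to $[-5,5]$. On $Q_3$, the leader's box therefore contains $[-2,2]$ and lies in $[-8,8]$ in every coordinate.

Since $x+9\cdot\mathbf 1>0$, the follower chooses $y_1=h+G^\top z$, and the revenue is

$$h^\top x+\sum_iG_i(x)z_i.$$

Denote the multiplier of the knapsack constraint $w^\top z\ge\theta$ by $1+\lambda\ge0$. The *reduced cost* of bundle $i$ is

$$G_i(x)-\gamma_i-\lambda w_i.$$

A feasible $z$ is optimal if and only if there is a $\lambda\ge-1$ with the following properties. Bundles with positive reduced cost are at $l_i$, bundles with negative reduced cost are at $u_i$, and $w^\top z=\theta$ unless $\lambda=-1$.

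### 5.2. The Examples

Let $n$ be even and sufficiently large, and put

$$Z:=100n,\qquad N:=Z^2,\qquad K:=N^3.$$

The construction uses a partition of $[n]$ into groups $J_1,\dots,J_k$, positive parameters $g_j,w_j$ for $j\in[n]$, positive parameters $\beta_q,s_q$ for $q\in[k]$, and a number $\nu>0$. Let $m$ be the largest integer with $4^{-m}\ge4g_n$.

The prices are $x_0,x_1,\dots,x_n$ and $p_0,\dots,p_{m-1}$, and we write $p_m:=x_n$. The corresponding entries $h_0$, $h_j$, and $h^P_i$ of $h$ have the nominal values $-K$, $-N$, and $14i$. Table 2 lists the bundles. The bounds of a bundle carry the same indices as its quantity.

TABLE 2. The bundles, for $j\in[n]$, $q\in[k]$, $0\le i<m$, and $\sigma\in\{\pm1\}$.

| Bundle | Quantity | Linear form | Valuation | Weight | Nominal interval |
|---|---|---|---|---|---|
| low | $z^L_j$ | $x_j$ | $g_j$ | $0$ | $[0,3N]$ |
| high | $z^U_j$ | $x_j$ | $4g_j$ | $0$ | $[0,2N]$ |
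| sensor | $z_j$ | $x_j$ | $2g_j$ | $w_j$ | $[-Z,Z]$ |
| anchor | $z_0$ | $x_0$ | $1$ | $0$ | $[0,2K]$ |
| ruler | $z^R_{q\sigma}$ | $-s_qx_0$ | $-s_q-(k+1-q)\nu\beta_q$ | $\sigma\beta_q$ | $[0,N]$ |
| lever | $z^P_{i\sigma}$ | $\sigma p_i+2p_{i+1}$ | $4^{-i}/2$ | $0$ | $[-N,0]$ |

The idea is as follows. Each price $x_j$ has two attractive values, $g_j$ and $4g_j$, and thus acts as a binary digit. The sensors report these digits to the knapsack constraint. The rulers absorb any mismatch with $\theta$ at the leader's expense, and the anchor makes it unprofitable to avoid this loss by lowering $x_0$. Hence, the leader has to spell out $\theta$, and a tiny change of $\theta$ flips the last digit. The levers turn the resulting movement of order $g_n$ into a movement of $p_0$ of order $\sqrt{g_n}$.

Digit encodings are used in hardness proofs by Sugishita and Carvalho (2025). The levers describe a deformed cube in the spirit of Klee and Minty (1972), scaled as in the sawtooth approximation of the square by Yarotsky (2017).

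**Example 2** (Geometric Weights). *Let $k=n$, $J_q=\{q\}$, and*

$$g_j=2^{-\lceil j/2\rceil},\quad w_j=\frac2Z\Big(\frac n{2n+1}\Big)^{j-1},\quad\beta_q=\frac{w_q}{4N},\quad s_q=g_q,\quad\nu=\frac1{n+1},\quad\bar\theta=-Z\sum_{j=1}^nw_j.$$

**Example 3** (Unit Weights). *Let $k=1$, $J_1=[n]$, and*

$$g_j=\delta_n/N,\qquad w_j=\beta_1=s_1=1,\qquad\nu=g_1/2,\qquad\bar\theta=0.$$

In both examples, we have $1\le m\le n$, $1/2\ge g_1\ge\dots\ge g_n$, and $g_j=g_q$ for $j\in J_q$. Moreover,

$$g_q\le s_q\le1,\qquad(k+1)\nu\le1,\qquad(k+1)\nu w_j\le g_j,\qquad2Ns_qg_q\le K\nu\beta_q.\tag{6}$$

For Example 3, this is immediate. For Example 2, Bernoulli's inequality gives

$$2^{1-j}/Z\le w_j\le2^{2-j}/Z.\tag{7}$$

Thus, $w_j\le g_j$ and $2Ng_q^2\le NZw_q=4N^2Z\beta_q\le K\nu\beta_q$.

Both examples satisfy the standing assumption with $M=O(n^6)$. Indeed, all intervals stay non-empty on $Q_3$, and all variables and data are $O(K)$. To satisfy the knapsack constraint, put the sensors at their upper and the rulers at their lower bounds. This gives $w^\top z-\bar\theta\ge(2Z-4)\sum_jw_j\ge3$ in Example 2 and $w^\top z-\bar\theta\ge n(Z-3)-6\ge3$ in Example 3.

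### 5.3. Optimal Solutions

In this subsection, all right-hand sides except $\theta$ are fixed within distance $1$ of their nominal values. Define $\alpha_0,\dots,\alpha_m$ by the identity of linear forms

$$\sum_{i<m}h^P_ip_i+\sum_{i<m}\sum_\sigma(\sigma p_i+2p_{i+1})u^P_{i\sigma}=\sum_{i=0}^m\alpha_ip_i,$$

and put $\mu_0:=\alpha_0$ and $\mu_i:=\alpha_i-2|\mu_{i-1}|$ for $i\in[m]$.

We have $|\alpha_i-14i|\le7$ for $i<m$ and $|\alpha_m|\le4$. In particular, $|\alpha_0|\le\alpha_1\le\dots\le\alpha_{m-1}$. Induction gives $|\mu_i|\le|\alpha_i|$ for $i<m$, and hence $|\mu_i|\le28m$ for all $i\le m$. Since $\mu_i-h_i^P$ is independent of $h^P_i$, almost surely $\mu_i\ne0$ for all $i<m$. We assume this from now on.

Let $\tilde h_j:=h_j$ for $j<n$ and $\tilde h_n:=h_n+\mu_m$. The revenue equals $F_0+\sum_{j=1}^nF_j+F_P$, where

$$\begin{aligned}
F_0&:=x_0\Big(h_0+z_0-\sum_{q,\sigma}s_qz^R_{q\sigma}\Big),\\
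F_j&:=x_j\big(\tilde h_j+z^L_j+z^U_j+z_j\big),\\
F_P&:=\sum_{i<m}h^P_ip_i+\sum_{i<m}\sum_\sigma(\sigma p_i+2p_{i+1})z^P_{i\sigma}-\mu_mx_n.
\end{aligned}$$

We start with the levers.

**Lemma 4.** *Every bilevel-feasible point satisfies $F_P\le F_P^*:=\sum_{i<m}|\mu_i|4^{-i}/2$. Equality implies*

$$\operatorname{sign}(\mu_i)\,p_i+2p_{i+1}=4^{-i}/2\quad\text{for all }i<m.\tag{8}$$

*Conversely, let $|x_n|\le4^{-m}$ and define $p$ by (8). Then $|p_i|\le1$ for all $i$, all levers have nonpositive reduced cost, and putting them at their upper bounds gives $F_P=F_P^*$.*

*Proof.* Consider a lever with form $G$, valuation $\gamma>0$, and interval $[l,u]$. Distinguishing the cases $G<\gamma$, $G=\gamma$, and $G>\gamma$ shows

$$Gz\le Gu-(N-2)\max\{G-\gamma,0\}.$$

Let $E_i$ be the left-hand side of (8), which is the form of one of the levers. The definition of $\mu$ gives $\sum_{i\le m}\alpha_ip_i=\sum_{i<m}|\mu_i|E_i+\mu_mx_n$. Therefore,

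$$F_P\le\sum_{i<m}\Big(|\mu_i|E_i-(N-2)\max\{E_i-4^{-i}/2,\,0\}\Big).$$

Since $0<|\mu_i|<N-2$, the $i$th term has its unique maximum at $E_i=4^{-i}/2$.

For the converse, downward induction in (8) gives $\operatorname{sign}(\mu_i)p_i\in[0,4^{-i}]$. Hence, both forms $\pm p_i+2p_{i+1}$ are at most $4^{-i}/2$, and the claim follows. □

We turn to the digits. Let $I_j^1:=[g_j/2,g_j]$ and $I_j^0:=[3g_j,4g_j]$, and define

$$F_j^*(1):=g_j(\tilde h_j+u^L_j+u^U_j+u_j),\qquad F_j^*(0):=4g_j(\tilde h_j+l^L_j+u^U_j+l_j).$$

The two sums in parentheses differ from $4N+Z$ and $N-Z$, respectively, by at most $4+28m\le Z/2$. Thus,

$$F_j^*(1)-Zg_j\ \ge\ F_j^*(0)\ \ge\ (4N-8Z)g_j.\tag{9}$$

For $\xi\in\{0,1\}^n$, let $z_j^\xi:=\xi_ju_j+(1-\xi_j)l_j$ and

$$\theta(\xi):=\sum_{j=1}^nw_jz_j^\xi+\sum_{q,\sigma}\sigma\beta_ql^R_{q\sigma}.$$

We call $\xi$ *separated* if, for every $q\in[k]$, the inequality

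$$\Big|\sum_{j=1}^nw_j(z_j-z_j^\xi)\Big|\ge\frac{N\beta_qg_q}{s_q}+(N+2)\sum_{i>q}\beta_i\tag{10}$$

holds for all sensor quantities $z_j\in[l_j,u_j]$ that agree with $z^\xi$ on $J_1,\dots,J_{q-1}$, are at their bounds on $J_q$, and differ from $z^\xi$ somewhere on $J_q$.

The next lemma is the core of the construction.

**Lemma 5.** *Let $\xi$ be separated and $\theta=\theta(\xi)$. Then the optimal revenue is*

$$F_0^*+\sum_{j=1}^nF_j^*(\xi_j)+F_P^*\qquad\text{with}\qquad F_0^*:=h_0+u_0-\sum_{q,\sigma}s_ql^R_{q\sigma}.$$

*Every optimal solution satisfies (8), and it has $x_n=g_n$ if $\xi_n=1$ and $x_n=4g_n$ if $\xi_n=0$.*

*Proof.* We first show that this revenue is attained. Let $x_0=1$, let $x_j$ be the right endpoint of $I_j^{\xi_j}$, and define $p$ by (8). Take $\lambda=0$. Put every bundle with positive reduced cost at its lower bound and all others at their upper bounds. Then the sensors are at $z^\xi$ and the rulers are at their lower bounds, so $w^\top z=\theta$. This point is bilevel feasible and has the stated revenue.

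Now consider any bilevel-feasible point. The factor multiplying $x_j$ in $F_j$ is positive for $x_j<0$ and negative for $x_j>4g_j$. It is at most $4N+2Z$ on $[0,g_j]$ and at most $N+2Z$ on $(g_j,4g_j]$. Together with (9), this gives

$$F_j-F_j^*(\xi_j)\le\begin{cases}16Zg_j&\text{always},\\(16Z-N)g_j&\text{if }x_j\notin I_j^0\cup I_j^1.\end{cases}\tag{11}$$

Call digit $j$ *correct* if $x_j\in I_j^{\xi_j}$ and $z_j=z_j^\xi$. A correct digit satisfies $F_j\le F_j^*(\xi_j)$, with equality only if $x_j$ is the right endpoint of $I_j^{\xi_j}$.

To estimate $F_0$, put $\tau:=1-x_0$ and $\Lambda:=\sum_{q,\sigma}s_q(z^R_{q\sigma}-l^R_{q\sigma})\ge0$. The rulers contribute at most $2n(N+1)$ in absolute value to the factor multiplying $x_0$. This factor is therefore at least $K/2$ if $z_0=u_0$ and negative if $z_0=l_0$. Since $z_0=u_0$ for $\tau>0$ and $z_0=l_0$ for $\tau<0$, we obtain

$$F_0^*-F_0\ge\begin{cases}K/2&\text{if }\tau<0,\\\Lambda+\tau K/2&\text{if }\tau\ge0.\end{cases}\tag{12}$$

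If all digits are correct, then (12) and Lemma 4 show that the revenue is at most the stated value, with equality only under the stated conditions. It remains to show that the revenue is strictly smaller otherwise.

Let $J_q$ be the first group that contains an incorrect digit. By (11), all digits together gain at most $16nZg_q$. If $x_j\notin I_j^0\cup I_j^1$ for some $j\in J_q$, their total gain is even at most $(16nZ-N)g_q<0$, and we are done. We may thus assume that $x_j\in I_j^0\cup I_j^1$ for all $j\in J_q$. Since $16nZ<N-2$, it suffices to prove

$$F_0^*-F_0\ge(N-2)g_q.\tag{13}$$

By (6) and (12), this holds if $\tau<0$ or $\tau\ge\nu\beta_q/s_q$. So let $0\le\tau<\nu\beta_q/s_q$, and let $\lambda$ certify the optimality of $z$. The reduced cost of ruler $(i,\sigma)$ is

$$\beta_i\big((k+1-i)\nu+\tau s_i/\beta_i-\sigma\lambda\big).$$

Suppose first that $|\lambda|\ge(k+2-q)\nu$. Then ruler $(q,\operatorname{sign}\lambda)$ has negative reduced cost and is at its upper bound. Hence, $\Lambda\ge(N-2)s_q\ge(N-2)g_q$, which gives (13).

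Suppose now that $|\lambda|<(k+2-q)\nu$. Then all rulers with $i<q$ are at their lower bounds. By (6), we have $|\lambda|<1$, so the knapsack constraint is active:

$$\sum_{j=1}^nw_j(z_j-z_j^\xi)=-\sum_{i\ge q}\beta_i\sum_\sigma\sigma\,(z^R_{i\sigma}-l^R_{i\sigma}).\tag{14}$$

For $j\in J_q$, (6) also gives $|x_j-2g_j|\ge g_j>|\lambda|w_j$. Thus, $z_j=u_j$ if $x_j\in I_j^1$, and $z_j=l_j$ if $x_j\in I_j^0$. Since $J_q$ contains an incorrect digit, the sensors differ from $z^\xi$ on $J_q$, and (10) applies.

Each inner sum in (14) is at most $N+2$ in absolute value. Combining (10) and (14), we obtain $\sum_\sigma(z^R_{q\sigma}-l^R_{q\sigma})\ge Ng_q/s_q$. Hence, $\Lambda\ge Ng_q$, and (13) follows again. □

**Corollary 1.** *The following holds almost surely. If there are separated vectors $\xi^0,\xi^1$ with $\xi^i_n=i$ and $|\theta(\xi^i)-\theta|\le r$ for $i\in\{0,1\}$, then*

$$\operatorname{err}_x(r)\ge\tfrac38\sqrt{g_n}\qquad\text{and}\qquad\operatorname{err}_{xy}(r)\ge1.$$

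*If $\xi^0$ and $\xi^1$ differ only in their last entry, then also $\operatorname{err}_v(r)\ge Zg_n/2$.*

*Proof.* Perturb $\theta$ to $\theta(\xi^0)$ and to $\theta(\xi^1)$. The numbers $\mu_i$ do not depend on $\theta$. By Lemma 5, the optimal values of $x_n$ in the two problems differ by $3g_n$. By (8), those of $p_0$ differ by $3\cdot2^mg_n$, which exceeds $\frac34\sqrt{g_n}$ by the maximality of $m$. The unperturbed optimal prices are almost surely unique by Theorem 2, which gives the first bound.

The low bundle has weight zero and a positive valuation. In every optimistic solution, $z_n^L$ is therefore at its upper bound if $x_n\le g_n$ and at its lower bound otherwise. Thus, it is constant on $\mathcal S(0)$, and one of the two perturbations moves it by at least $3N-2$. The last claim follows from Lemma 5 and (9). □

### 5.4. Sharpness of the Exponents

It remains to show that the hypothesis of Corollary 1 holds often enough.

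**Theorem 3.** *For every sufficiently large even $n$, there is a pricing problem of size polynomial in $n$ such that, for $r=2^{4-n}$,*

$$\operatorname{err}_x(r)\ge\tfrac16r^{1/4}\qquad\text{and}\qquad\operatorname{err}_v(r)\ge r^{1/2}$$

*hold with probability at least $1-2^{-n}$.*

*Proof.* In Example 2, we have $\sum_{j>q}w_j\le\frac n{n+1}w_q$. Let $z,z'$ be sensor quantities that agree before position $q$ and are at opposite bounds at position $q$. Then

$$\Big|\sum_jw_j(z_j-z_j')\Big|\ge\Big(2Z-2-(2Z+2)\frac n{n+1}\Big)w_q\ge w_q.\tag{15}$$

The right-hand side of (10) is at most $(2N+2)\beta_q\le w_q$. Hence, every $\xi$ is separated.

Consider the $2^{n-6}$ vectors $\xi'\in\{0,1\}^{n-1}$ whose first five entries are zero, and the intervals $[\theta(\xi',0),\theta(\xi',1)]$. By (15), these intervals are pairwise disjoint. By (7), their lengths $w_n(u_n-l_n)$ lie between $2^{1-n}$ and $r$. Their endpoints differ from $\bar\theta$ by at most

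$$2\sum_jw_j+2Z\sum_{j\ge6}w_j\le\frac8Z+\frac14\le1.$$

The variable $\theta$ is uniform on $[\bar\theta-1,\bar\theta+1]$ and independent of the intervals. It therefore lies in one of them with probability at least $2^{-6}$. In this case, Corollary 1 applies to $(\xi',0)$ and $(\xi',1)$. Since $g_n=\sqrt r/4$, it gives both bounds, and Lemma 1 completes the proof. □

**Theorem 4.** *For every sufficiently large even $n$, there is a well-conditioned pricing problem of size polynomial in $n$, with $H=O(n)$, such that*

$$\operatorname{err}_x(r_n)\ge\frac{r_n^{1/2}}{2200\,n^2}\qquad\text{and}\qquad\operatorname{err}_{xy}(r_n)\ge1$$

*hold with probability at least $1-2^{-n}$.*

*Proof.* In Example 3, write $D=D_0U$, where $U$ maps $(y_1,z)$ to $(y_1-G^\top z,z)$. The matrix $D_0$ consists of signed unit rows and one row with entries in $\{0,\pm1\}$. It is totally unimodular, so the inverses of its bases have norm $O(n)$. The absolute column sums of $G$ are at most $7$, which gives $\|U^{-1}\|\le8$. Hence, $H=O(n)$.

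We apply Lemma 2 to the sensor bounds, with $\theta-l^R_{1,+1}+l^R_{1,-1}$ in place of $\theta$. The right-hand side of (10) equals $Ng_1=\delta_n$. With probability at least $2^{-22}n^{-8}$, we thus obtain two separated vectors as required in Corollary 1 for $r=r_n$. Since $\sqrt{g_n}=\sqrt{r_n}/(800n^2)$, the claim follows from Corollary 1 and Lemma 1. □

**Remark 2.** *The perturbations used in Theorems 1 and 4 are covered by the calmness theorems of Lefebvre et al. (2026). There is no contradiction, since calmness concerns one fixed instance. For all but a fraction $2^{-n}$ of the right-hand sides in $Q_1$, however, every valid pair of calmness constants of these instances satisfies $\max\{\kappa,1/\eta\}\ge2^n$.*

## 6. Conclusion

We determined the best error exponents that hold with polynomial constants for bounded optimistic linear bilevel and pricing problems with random right-hand sides and no coupling constraints. For optimal prices, the exponent is $1/4$ in general and $1/2$ for a well-conditioned follower (Theorems 2–4). For the leader's decision in a linear bilevel problem, it is $0$ even under total unimodularity (Theorem 1).

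Our pricing examples have polynomial encoding length, but they use a growing number of prices, exponentially small coefficients, and quantities of both signs. It remains open whether better exponents hold for a fixed number of prices or for followers who solve network flow problems.

## Appendix A. Lipschitz Continuity of the Revenue at Fixed Prices

The following statement is a variant of standard sensitivity results for linear optimization; see Li (1993). We include a proof that accounts for optimistic tie-breaking.

**Proposition 1.** *Let the standing assumption hold, let $\|x\|\le M$, and let the follower's problem be feasible for $b$ and $b'$. Then $|R(x,b)-R(x,b')|\le M^2H\|b-b'\|$.*

*Proof.* Let $f_0$ be the follower's cost vector at $x$, let $f_1:=(-x,0)$, and let $f_2,f_3,\dots$ be the unit vectors. Let $y(b)$ be the lexicographic minimizer of $(f_0^\top y,f_1^\top y,\dots)$ over the polytope $\{y:Dy\ge b\}$. It is a vertex and attains $R(x,b)$.

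The edges of all these polytopes have only finitely many directions. For small $\delta>0$, the vector $f:=\sum_i\delta^if_i$ orders each of these directions as the lexicographic objective does. Hence, $y(b)$ is the unique minimizer of $f^\top y$ for every feasible $b$.

By linear programming duality, $y(b)=D_I^{-1}b_I$ for a basis $I$ that is dual feasible for $f$. This formula remains valid on the whole polyhedron $\{b:DD_I^{-1}b_I\ge b\}$. Finitely many such polyhedra cover the segment from $b$ to $b'$, so $\|y(b)-y(b')\|\le H\|b-b'\|$. The claim follows from $\|x\|_1\le M^2$. □
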